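# A strong converse for measure-first protocols in quantum machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure-first protocol converts quantum data into a classical record before it knows which measurement it must reproduce. Gyurik, Molteni and Dunjko found a learning problem on which such protocols make a constant error unless they use exponential resources. We show that the failure can be almost total, and that it persists almost up to the cost of full tomography. For all $\lambda,\mu\ge0$ with $\lambda+\mu<1$, we construct a problem on $n$-qubit phase states that a fully-quantum protocol solves exactly with one copy of the input. In contrast, a protocol that jointly processes $2^{\lambda n}$ copies, and keeps an unlimited classical record and $\mu n$ qubits, has total variation error $1-2^{-\Omega(n)}$. The thresholds $\lambda=1$ and $\mu=1$ are each optimal. Against purely classical records, single-qubit target measurements suffice. We also obtain separations for efficiently preparable states. These are unconditional when the number of copies is fixed in advance, and otherwise follow from one-way functions.

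## 1 Introduction

When the examples in a learning problem are quantum states, the learner has to decide when to measure them. Classical shadows [2] show that a measurement chosen in advance can answer many later questions. Other tasks become exponentially cheaper when the states are processed coherently [3]. Gyurik, Molteni and Dunjko [1] studied this choice in supervised learning. They separated "fully-quantum" protocols, which learn what to measure, from "measure-first" protocols, which use a fixed measurement.

Their separation concerns a constant error, as do the stronger communication bounds proved since [7, 8]. On the problem of [1], a protocol that ignores its input already reproduces half of the target distribution. *Can a fixed measurement always recover a noticeable part of the target distribution, at least when given exponentially many copies or a substantial quantum memory?*

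We show that it cannot. This is a strong converse: below the resource threshold, the error tends to its largest possible value.

### 1.1 High-level overview of learning setting and main result

A concept is a measurement $\Lambda_x$ on $n$ qubits. Input states come from a fixed distribution that does not depend on $x$. After training, the learner receives copies of a new state and must sample an outcome of $\Lambda_x$ on it. We score the learner by the *overlap* of its output distribution with the correct one, that is, one minus their total variation distance.

We give measure-first protocols more power than in [1]. They may act jointly on exponentially many copies, run for any length of time, write a record of any length, and leave some qubits unmeasured.

**Theorem 1** (Informal). *Let $\lambda,\mu\ge0$ and $\lambda+\mu<1$. There is a learning problem on $n$-qubit phase states with the following properties.*

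1. *A polynomial-time fully-quantum protocol achieves overlap $1$ with one copy of the input.*
2. *Every measure-first protocol that uses $2^{\lambda n}$ copies and keeps $\mu n$ qubits has overlap $2^{-\Omega(n)}$ on almost all concepts and inputs.*
3. *If $\mu=0$, the concepts can be products of single-qubit measurements.*

Thus the overlap threshold $7/8$ of [1] falls to $2^{-\Omega(n)}$, even against $2^{0.99n}$ copies, or against a memory of $0.99n$ qubits. There is little room for more, since $O(2^n)$ copies always give constant overlap and $n$ qubits give overlap $1$. For efficiently preparable states and a fixed polynomial number of copies, we also remove the cryptographic assumption of [1].

### 1.2 Related work

The lower bound in [1] is a reduction from Hidden Matching [4]. It shows that overlap above $7/8$ requires a record of $\Omega(2^{n/2})$ bits. Danaci et al. [5] compare concrete protocols for this problem in the presence of noise.

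Montanaro [6] proved an $\Omega(2^n)$ communication bound for distributed Fourier sampling. Kretschmer et al. [7] obtained $2^{n-O(\sqrt n)}$ for a cross-entropy test with Clifford measurements. The strongest result in this line is due to Anselm, Ding, Gilboa and Grewal [8]. They give an efficiently verifiable relation that $n$ qubits solve with probability $3/4$, while success probability $2/3$ requires $\Omega(2^n)$ classical bits.

On the random inputs of these problems, guessing achieves constant overlap. Repetition does not yield our result: making the overlap exponentially small takes $\Omega(n)$ instances of constant size, and $O(n)$ copies then suffice to solve them. Our measurements and our test are adapted from [6, 7]. The need to control a decoder that picks its best small instance also arises in [8]. Unlike these works, we bound the number of copies and leave the record length unrestricted.

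Measure-first protocols are related to joint measurability on several copies [9] and to the simulation of measurements in lower dimension [10]. Strong bounds on quantum memory are known for a single copy, both in the bounded-storage model [11] and for blind compression [12]. Li, Theil, Harrow and Chuang [13] separate coherent from measurement-based processing of many copies for tasks with quantum outputs. Our output is a single classical sample.

Our states superpose independent small instances over a tag register. We take this idea from multi-copy cryptography [14, 15]. In our regime tags repeat, and the decoder can choose among far more tags than a union bound could handle. Most of our argument addresses these two points. The use of bounded independence follows [16], and the pseudorandomness reduction refines the one in [1].

## 2 Main result

Section 2.1 sets up the problem and Section 2.2 gives the fully-quantum protocol. Section 2.3 proves the strong converse, and Section 2.4 proves two variants of it. Section 2.5 treats efficiently preparable states.

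### 2.1 The learning problem and learning models

Our inputs consist of a *tag* of $\tau$ qubits followed by $k$ *blocks* of $b$ qubits each.

**Definition 1** (Notation).

- We put $\tau=n-kb\ge0$, $D=2^b$ and $\omega=e^{2\pi\mathrm i/L}$, where $L\ge2$ is a power of two. We write $\log$ for $\log_2$.
- For $f:\{0,1\}^\tau\times[k]\times\{0,1\}^b\to\mathbb Z_L$, we put $\sigma_{y,i,a}=\omega^{f(y,i,a)}$ and
$$|\psi_f\rangle=2^{-n/2}\sum_{y,a_1,\dots,a_k}\sigma_{y,1,a_1}\cdots\sigma_{y,k,a_k}\,|y,a_1,\dots,a_k\rangle .$$
Unless stated otherwise, $f$ is uniformly random.
- The overlap of two distributions is $\operatorname{ov}(P,P')=\sum_o\min\{P(o),P'(o)\}=1-\|P-P'\|_{TV}$. For every set $S$,
$$\operatorname{ov}(P,P')\le P(S^c)+P'(S).\tag{1}$$

**Definition 2** (Concept class). The class $\mathcal C(n,k,b,L)$ has one concept for each $x:[k]\times\{0,1\}^b\to\mathbb Z_L$. The measurement $\Lambda_x$ applies $|a\rangle\mapsto\omega^{x(i,a)}|a\rangle$ and then $H^{\otimes b}$ to each block $i$. It then measures all qubits in the computational basis. We write $\pi_x(f)$ for the distribution of its outcome $o=(y,z_1,\dots,z_k)$ on $|\psi_f\rangle$. As in [1], a training example consists of copies of a fresh input and a label $(x,o)$.

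For given $x$ and $o$, define unit vectors $v_i\in\mathbb C^D$ and functions $G_i$ of $f$ by
$$v_i(a)=D^{-1/2}(-1)^{z_i\cdot a}\omega^{x(i,a)},\qquad G_i=\sum_a v_i(a)\,\sigma_{y,i,a}.$$
Then
$$\pi_x(f)(o)=2^{-n}\prod_{i=1}^k|G_i|^2.\tag{2}$$
For fixed $o$ and uniform $x$, the numbers $\sqrt D\,v_i(a)$ are independent uniform $L$-th roots of unity.

**Definition 3** (Protocols). A *fully-quantum protocol* maps training data, in polynomial time, to a classical description of a polynomial-size circuit that acts on copies of a new input.

An *$(\ell,q)$-strategy* is a quantum instrument $M$, independent of $x$, that maps $\ell\ge1$ copies of an input to a classical string and $q$ qubits. A *decoder* assigns to each string a measurement of these qubits, with outcomes in $\{0,1\}^n$. An *$(\ell,q)$-measure-first protocol* applies a fixed $(\ell,q)$-strategy to each input separately, and uses the training data to select a decoder.

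The measure-first protocols of [1] are those with $q=0$ and with polynomial copy number, record length and running time.

**Definition 4** (Learnability [1]). A protocol *$(\epsilon,\delta,p_{\rm succ})$-learns* the class if, for every $x$, with probability at least $p_{\rm succ}$ over training, its output distribution $\widetilde\pi_x(f)$ satisfies
$$\Pr_f\big[\|\widetilde\pi_x(f)-\pi_x(f)\|_{TV}\le1-\epsilon\big]\ge\delta.$$

Here $\widetilde\pi_x(f)$ includes the randomness of $M$, and the output need not repeat $x$. Both conventions favour the learner. We will bound
$$\operatorname{val}(M,x)=\sup_{\text{decoders}}\ \mathbb E_f\operatorname{ov}\big(\pi_x(f),\widetilde\pi_x(f)\big).$$
If a protocol with strategy $M$ learns the class with any $p_{\rm succ}>0$, then $\operatorname{val}(M,x)\ge\epsilon\delta$ for all $x$. Hence $\mathbb E_x\operatorname{val}(M,x)\le\alpha$, for uniform $x$, excludes learning with $\epsilon\delta>\alpha$ from any number of examples.

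### 2.2 Fully-quantum learnability

A learner that can wait before measuring solves the problem exactly.

**Proposition 1.** *If $D,L\le\operatorname{poly}(n)$, then a fully-quantum protocol $(1,1,1)$-learns $\mathcal C(n,k,b,L)$ under every input distribution. It uses one training example and one copy of the new input.*

The learner reads $x$ from a label and implements $\Lambda_x$. Appendix A gives the details.

### 2.3 Limitations of measure-first protocols on random phase states

We now turn to protocols that must process the input before they know $x$.

**Theorem 2.** *Let $0<\gamma\le1/16$, and let $t$ be an integer with $tk\ge n$, $D\ge4t^2/\gamma^2$ and $L>t^2$. Suppose that*
$$\log\ell\le n-kb-2k,\qquad q\le(1-8\gamma)kb-(5+3\log t)k.\tag{3}$$
*Then every $(\ell,q)$-strategy $M$ for $\mathcal C(n,k,b,L)$ satisfies*
$$\mathbb E_x\operatorname{val}(M,x)\le11\,e^{-\gamma^2k/12}.$$

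**Corollary 1.**

*(a) Let $\lambda,\mu\ge0$ and $\lambda+\mu<1$. There are constants $b,L$ and $c>0$ such that, for all large $n$ and a suitable $k=\Theta(n)$, every strategy with $\ell\le2^{\lambda n}$ and $q\le\mu n$ has $\mathbb E_x\operatorname{val}(M,x)\le2^{-cn}$.*

*(b) Suppose that $\log\ell\le n-k(13+6\log\lceil n/k\rceil)$. There is a class with $D,L\le\operatorname{poly}(n)$ on which every $(\ell,0)$-strategy has $\mathbb E_x\operatorname{val}(M,x)\le11e^{-k/3072}$.*

*Proof.* (a) Put $\eta=1-\lambda-\mu$ and
$$\gamma=\eta/32,\qquad t=\lceil4b/\eta\rceil,\qquad k=\lfloor(\mu+\eta/2)n/b\rfloor.$$
Choose the constant $b$ so large that $2^b\ge4t^2/\gamma^2$ and $5+3\log t\le\eta b/8$. For large $n$ we have $tk\ge n$. The first right-hand side in (3) is at least $(1-\mu-\eta)n=\lambda n$. The second is at least $(1-3\eta/8)kb\ge(\mu+\eta/8)n-b\ge\mu n$.

(b) Take $\gamma=1/16$, $t=\lceil n/k\rceil$ and $b=\lceil10+6\log t\rceil$.

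In both cases, let $L$ be the least power of two above $t^2$. ∎

By part (b), for every constant $\alpha>0$ there is a class on which overlap $\alpha$ requires $2^n/\operatorname{poly}(n)$ copies. For $\ell=2^{(1-\eta)n}$, part (b) gives overlap $2^{-cn}$ with $c=\Omega(\eta/\log(2/\eta))$. The following standard fact, also proved in Appendix A, shows that no problem on pure states can have $c>\eta$.

**Proposition 2.** *There is an $(\ell,0)$-strategy such that every measurement has a decoder with overlap at least $\ell/(\ell+2^n)$ on every pure input.*

Before proving Theorem 2, we outline the argument. A reduction from communication complexity is unavailable, because a sender who knows $f$ can simply transmit a random tag $y$ and the short table $f(y,\cdot,\cdot)$. We use instead that no tag occurs more than $t$ times among the copies, except with tiny probability. The amplitudes of the memory are then low-degree polynomials in the phases, and we regard these polynomials as states of bosons.

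Under the correct distribution, $|G_i|^2$ has mean about $2$. To imitate this, a polynomial needs about one boson per block in the modes $v_i$. A subspace of dimension $2^q$ contains such a polynomial so rarely that the decoder finds none, even after trying all $2^n$ outputs.

#### 2.3.1 From protocols to polynomials

Functions of $f$ carry the norm $\|h\|^2=\mathbb E_f|h|^2$. Given bounded nonnegative *scores* $F_{x,o}(f)$ and a subspace $\mathcal H$ of functions, define
$$\Gamma(\mathcal H,x)=\max_o\ \sup_{h\in\mathcal H,\ \|h\|\le1}\mathbb E_f\big[F_{x,o}|h|^2\big].$$
Fix a strategy $M$ and a decoder for each $x$. Let $\{E_{x,o}\}_o$ be the resulting POVM on $\ell$ copies.

**Lemma 1.** *Let $\mathcal P$ be a space of functions such that $\mathbb E_x\Gamma(\mathcal H,x)\le g$ for all subspaces $\mathcal H\subseteq\mathcal P$ of dimension at most $2^q$. Let $\Phi_f$ be vectors of norm at most $1$ whose coordinates, as functions of $f$, lie in $\mathcal P$. Then*
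$$\mathbb E_{x,f}\sum_oF_{x,o}(f)\langle\Phi_f|E_{x,o}|\Phi_f\rangle\le g.$$

*Proof.* List the Kraus operators of $M$, over all records, as $K_j$. Then $E_{x,o}=\sum_jK_j^\dagger W_{x,j,o}K_j$, where each $\{W_{x,j,o}\}_o$ is a POVM on $q$ qubits. Let $\mathcal H_j\subseteq\mathcal P$ be the span of the $2^q$ coordinates of $K_j\Phi_f$.

Write $W_{x,j,o}$ as a sum of operators $|w\rangle\langle w|$. Each function $\langle w|K_j|\Phi_f\rangle$ lies in $\mathcal H_j$. Summing over $w$ and $o$, we find that $j$ contributes at most
$$\Gamma(\mathcal H_j,x)\ \mathbb E_f\|K_j\Phi_f\|^2$$
for a given $x$. The weights $\mathbb E_f\|K_j\Phi_f\|^2$ sum to at most $1$. Neither they nor the spaces $\mathcal H_j$ depend on $x$, so averaging over $x$ proves the claim. ∎

Let $\mathcal P_t$ be the space of polynomials in the phases that have total degree at most $t$ in each group $(\sigma_{y,i,a})_a$. No complex conjugates appear in these polynomials.

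**Lemma 2.** *Let $tk\ge n$ and $\log\ell\le\tau-2k$. Suppose that the hypothesis of Lemma 1 holds for $\mathcal P_t$ with scores $F_{x,o}(f)=\mathbf 1[o\in S_{x,f}]$. Then the protocol's output lies in $S_{x,f}$ with probability at most $2g+2^{1-n}$, on average over $x$ and $f$.*

*Proof.* Write $|\psi_f\rangle^{\otimes\ell}=\Phi_f+\Phi'_f$, where $\Phi_f$ is the component in which every tag occurs at most $t$ times. Its coordinates lie in $\mathcal P_t$. Measuring the tags would give independent uniform strings, so
$$\|\Phi'_f\|^2\le2^\tau(\ell2^{-\tau})^{t+1}\le2^{n-2kt}\le2^{-n}.$$
For $0\le E\le I$ we have $\|\sqrt E(\Phi_f+\Phi'_f)\|^2\le2\langle\Phi_f|E|\Phi_f\rangle+2^{1-n}$. Take $E=\sum_{o\in S_{x,f}}E_{x,o}$ and apply Lemma 1. ∎

#### 2.3.2 Counting bosons

For the rest of Section 2.3, assume the hypotheses of Theorem 2. They imply $t\ge b\ge10$, so $L>t+1$.

The monomials $\sigma^m=\prod_a\sigma_a^{m_a}$ of degree at most $t+1$ in one group are therefore orthonormal. We identify $\sigma^m$ with the occupation-number state $|m\rangle$ of bosons in $D$ modes. The creation operators are $B_a^\dagger|m\rangle=\sqrt{m_a+1}\,|m+e_a\rangle$. For a unit vector $v$, put $B_v^\dagger=\sum_av(a)B_a^\dagger$. The operator $N_v=B_v^\dagger B_v$ counts the bosons in mode $v$. It preserves degree, and $B_vB_v^\dagger=1+N_v$.

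The space $\mathcal P_t$ is the tensor product, over the groups $(y,i)$, of the spaces with at most $t$ bosons. Given $x$ and $o=(y,z_1,\dots,z_k)$, let $N_i$ be $N_{v_i}$ acting on the factor $(y,i)$. These operators commute. Put $N=\sum_iN_i$.

**Lemma 3.** *For all $x$, $o$ and $h\in\mathcal P_t$,*
$$\mathbb E_f\Big[|h|^2\prod_i(1+\gamma|G_i|^2)\Big]\le\big\langle h,\ e^{\gamma(1+\gamma)(k+N)}h\big\rangle.$$

*Proof.* First consider one group. Multiplication by $G_i$ sends $|m\rangle$ to $\sum_av_i(a)|m+e_a\rangle$. The only nonzero entries of $B_{v_i}^\dagger-G_i$ are thus at positions $(m+e_a,m)$, and they have modulus
$$\frac{\sqrt{m_a+1}-1}{\sqrt D}\le\frac{m_a}{2\sqrt D}.$$
On inputs of degree at most $t$, every absolute row sum and column sum is at most $t/(2\sqrt D)\le\gamma/4$. The operator norm is therefore at most $\gamma/4$. Since $\|B_{v_i}^\dagger h\|\ge\|h\|$, we get
$$\|G_ih\|^2\le(1+\gamma/4)^2\|B_{v_i}^\dagger h\|^2\le(1+\gamma)\langle h,(1+N_i)h\rangle.$$

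So multiplication by $1+\gamma|G_i|^2$, compressed to degree at most $t$, is a positive operator bounded by
$$1+\gamma(1+\gamma)(1+N_i)\le e^{\gamma(1+\gamma)(1+N_i)}.$$
The groups are independent, so the compression of the product is the tensor product of the compressions. Tensor products preserve inequalities between positive operators. ∎

Put $R=\lceil(1-8\gamma)k\rceil$, so that $k/2\le R\le k$.

**Lemma 4.** *If $\Pi$ projects onto a subspace of $\mathcal P_t$ of dimension at most $2^q$, then*
$$\mathbb E_x\max_o\operatorname{Tr}\big(\Pi\,\mathbf 1[N\ge R]\big)\le2^{-k}.$$

*Proof.* Fix $o$. Give each group $t$ slots, each a copy of $\mathbb C^D\oplus\mathbb C|\bot\rangle$. Represent a state of $r$ bosons as a symmetric tensor in the first $r$ slots, with $|\bot\rangle$ in the others. This isometry does not depend on $x$. It intertwines $N$ with a sum of $kt$ commuting projectors, namely $|v_i\rangle\langle v_i|$ on each slot of each group $(y,i)$. Hence
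$$\mathbf 1[N\ge R]\le\sum_{J\subseteq[k]\times[t],\ |J|=R}P_J,$$
where $P_J$ is the product of the projectors in $J$.

For $s<L$, an entry of $\mathbb E_x(|v_i\rangle\langle v_i|)^{\otimes s}$ equals $D^{-s}$ if its two index tuples are rearrangements of each other, and vanishes otherwise. The norm of this matrix is thus at most $s!/D^s$.

Suppose that $J$ contains $r_i\le t$ slots of block $i$. The $v_i$ are independent and $tr_i\le t^2<L$, so
$$\mathbb E_x(\operatorname{Tr}\Pi P_J)^t=\operatorname{Tr}\big(\Pi^{\otimes t}\,\mathbb E_xP_J^{\otimes t}\big)\le2^{qt}\prod_i\frac{(tr_i)!}{D^{tr_i}}\le\big(2^q(t^2/D)^R\big)^t.$$
There are $\binom{kt}{R}\le(2et)^R$ sets $J$. By Minkowski's inequality, $X_o=\operatorname{Tr}(\Pi\,\mathbf 1[N\ge R])$ satisfies
$$(\mathbb E_xX_o^t)^{1/t}\le2^q(8t^3/D)^R.$$
Finally, using $n/t\le k$ and (3),
$$\mathbb E_x\max_oX_o\le\Big(\sum_o\mathbb E_xX_o^t\Big)^{1/t}\le2^{k+q}(8t^3)^k\,2^{-(1-8\gamma)kb}\le2^{-k}.\qquad∎$$

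#### 2.3.3 Proof of Theorem 2

We apply (1) to the set
$$S_{x,f}=\Big\{o:\ \prod_i(1+\gamma|G_i|^2)\ge e^{\gamma(2-5\gamma)k}\Big\}.$$

*The correct outcome usually lies in $S_{x,f}$.* For fixed $x,o$ and uniform $f$, the $G_i$ are independent copies of $G=D^{-1/2}\sum_a\sigma_a$. Expanding the powers gives
$$\mathbb E|G|^2=1,\qquad\mathbb E|G|^4=2-1/D,\qquad\mathbb E|G|^6\le6.$$
Now draw $f$ uniformly and $o\sim\pi_x(f)$. By (2), the variables $U_i=|G_i|^2$ are independent, with $\mathbb EU_i=2-1/D$ and $\mathbb EU_i^2\le6$.

Put $V_i=\gamma^{-1}\ln(1+\gamma U_i)\ge0$. From $U_i-\gamma U_i^2/2\le V_i\le U_i$ and $1/D\le\gamma$, we obtain $\mathbb EV_i\ge2-4\gamma$ and $\mathbb EV_i^2\le6$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ then gives $\mathbb Ee^{-sV_i}\le e^{-s(2-4\gamma)+3s^2}$ for $s\ge0$. Markov's inequality with $s=\gamma/6$ yields
$$\Pr[o\notin S_{x,f}]=\Pr\Big[\sum_iV_i<(2-5\gamma)k\Big]\le e^{-\gamma^2k/12}.\tag{4}$$

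*The protocol's output rarely lies in $S_{x,f}$.* Let $\mathcal H\subseteq\mathcal P_t$ have dimension at most $2^q$ and projector $\Pi$. Fix $x$ and $o$, and take $h\in\mathcal H$ with $\|h\|\le1$. Split it as $h=h_0+h_1$, where $h_1=\mathbf 1[N\ge R]h$.

The vector $h_0$ is supported on eigenvalues $N\le(1-8\gamma)k$, and $(1+\gamma)(2-8\gamma)\le2-6\gamma$. Lemma 3 and the definition of $S_{x,f}$ give
$$\mathbb E_f\big[\mathbf 1[o\in S_{x,f}]\,|h_0|^2\big]\le e^{\gamma(2-6\gamma)k-\gamma(2-5\gamma)k}=e^{-\gamma^2k}.$$
Also $\|h_1\|^2\le\operatorname{Tr}(\Pi\,\mathbf 1[N\ge R])$. Since $|h|^2\le2|h_0|^2+2|h_1|^2$, Lemma 4 implies
$$\mathbb E_x\Gamma(\mathcal H,x)\le2e^{-\gamma^2k}+2^{1-k}.$$
By Lemma 2, for every choice of decoders, the output lies in $S_{x,f}$ with average probability at most
$$4e^{-\gamma^2k}+2^{2-k}+2^{1-n}\le10\,e^{-\gamma^2k/12}.\tag{5}$$
Adding (4) and (5) proves the theorem. ∎

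### 2.4 Limitations for other concept classes

The previous section used target measurements that are entangled within each block. It also divided the $n$ qubits between a tag, which defeats copies, and blocks, which defeat memory. We now show that each of these features can be dropped in part of the parameter range.

#### 2.4.1 Single-qubit measurements

When $b=1$, each $\Lambda_x$ measures every qubit separately and nonadaptively.

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $L$ and $c>0$ such that the following holds for large $n$. On $\mathcal C(n,\lfloor\eta n/3\rfloor,1,L)$, every $(\ell,0)$-strategy with $\ell\le2^{(1-\eta)n}$ satisfies $\mathbb E_x\operatorname{val}(M,x)\le2^{-cn}$.*

We show that the protocol almost always outputs an outcome of probability zero. A low-degree polynomial can exclude only a few values of each phase, whereas the value that the decoder needs to exclude is selected by $x$.

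*Proof.* Put $k=\lfloor\eta n/3\rfloor$ and $t=\lceil4/\eta\rceil$, and take a power of two $L\ge3t4^t$. For large $n$, we have $tk\ge n$ and $\log\ell\le n-3k=\tau-2k$. Let $S_{x,f}$ be the support of $\pi_x(f)$.

Fix $o$ and a unit vector $h\in\mathcal P_t$. Define
$$\zeta_i=\sigma_{y,i,1}/\sigma_{y,i,0},\qquad r_i=-v_i(0)/v_i(1).$$
By (2), $o\in S_{x,f}$ exactly when $\zeta_i\ne r_i$ for all $i$. For uniform $x$, the $r_i$ are independent uniform $L$-th roots of unity.

Draw $f$ with density $|h|^2$. After substituting $\sigma_{y,i,1}=\zeta_i\sigma_{y,i,0}$, the polynomial $h$ has degree at most $t$ in each $\zeta_i$. Summing out the other variables shows that the law of $\zeta_i$, given $\zeta_1,\dots,\zeta_{i-1}$, has the form $r\mapsto\sum_j|h_j(r)|^2$ with $\deg h_j\le t$.

By Lagrange interpolation, there is a constant $C=C(t,L)$ such that
$$\sum_{r:\,r^L=1}|P(r)|^2\le C\sum_{r\in T}|P(r)|^2$$
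for every polynomial $P$ of degree at most $t$ and every set $T$ of $t+1$ roots of unity of order dividing $L$. So any $t+1$ roots have total conditional probability at least $1/C$. Call a root *light* if its conditional probability is below $\theta=1/(C(t+1))$. At most $t$ roots are light.

Choose a constant integer $p$ with $(1-\theta)^{p/2}\le t/L$, and draw $p$ independent samples of $f$ with density $|h|^2$. Reveal $r_i$ and the $p$ values of $\zeta_i$ in order of $i$. Given the past, at most $2t$ roots are light for more than half of the samples. Any other root is missed by all the samples with probability at most $t/L$. Thus all the samples miss $r_i$ with conditional probability at most $3t/L$. It follows that
$$\mathbb E_x\Big(\mathbb E_f\big[\mathbf 1[o\in S_{x,f}]\,|h|^2\big]\Big)^p\le(3t/L)^k\le2^{-2n}.$$
Summing over $o$ and taking the $p$-th root gives $\mathbb E_x\Gamma(\mathbb Ch,x)\le2^{-n/p}$. Since $q=0$, Lemma 2 and (1) now give $\mathbb E_x\operatorname{val}(M,x)\le2^{1-n/p}+2^{1-n}$. ∎

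#### 2.4.2 Many copies together with a large memory

At the accuracy $7/8$ used in [1], the condition $\lambda+\mu<1$ is unnecessary. Put $d=2^n$ and let the input $\psi\in\mathbb C^d$ be Haar random. Let $x$ be an $O(n^2)$-bit seed for efficiently computable, $2n$-wise independent uniform signs $s_x(a)$, with $a\in\{0,1\}^n$. The target measurement applies these signs and then $H^{\otimes n}$, and measures in the computational basis. A fully-quantum protocol again learns it exactly.

**Theorem 4.** *For this problem, every $(\ell,q)$-strategy satisfies*
$$\mathbb E_x\operatorname{val}(M,x)\le\frac56+\frac{3n(\ell+2^q)}{2^n}.$$
*In particular, learning with $\epsilon\delta\ge7/8$ requires $\ell+2^q\ge2^n/(72n)$.*

For $q=0$ and a smaller constant error, a bound without the factor $n$ is known for the record length [8]. The new feature here is the quantum memory. We use the matrix Khintchine inequality [18, Section 7]: for Hermitian matrices $Y_a$ and independent uniform signs $s_a$,
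$$\mathbb E\operatorname{Tr}\Big(\sum_as_aY_a\Big)^{2n}\le(2n-1)^n\operatorname{Tr}\Big(\sum_aY_a^2\Big)^n.\tag{6}$$
Expanding the left side shows that $2n$-wise independence suffices.

*Proof.* We may assume that $Q=2^q\le d$. Put $u=(\ell+Q)/d$ and $v(a)=d^{-1/2}(-1)^{o\cdot a}s_x(a)$. We apply Lemma 1 with $\psi$ in place of $f$, with score $U=d\,|\sum_av(a)\psi_a|^2$, and with $\mathcal P$ the homogeneous polynomials of degree $\ell$.

Under the Haar measure, the monomials are orthogonal and
$$\mathbb E|\psi^m|^2=\frac{(d-1)!\,\prod_am_a!}{(d+|m|-1)!}.$$
Identify the normalized monomials with occupation-number states. Multiplication by $\psi_a$ then acts on $\mathcal P$ as $B_a^\dagger/\sqrt{d+\ell}$. If $\mathcal H$ has projector $\Pi$ of rank at most $Q$, it follows that
$$\Gamma(\mathcal H,x)\le1+\max_o\|B_v\Pi\|^2.$$

Let $Z_a=B_a\Pi/\sqrt d$, so that $B_v\Pi$ is a signed sum of the $Z_a$. We have $\sum_aZ_a^\dagger Z_a=(\ell/d)\Pi$. For a unit vector $\chi$ with $\ell-1$ bosons, the Gram matrix of the vectors $B_a^\dagger\chi$ has entries
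$$\delta_{aa'}+\langle\chi|B_{a'}^\dagger B_a|\chi\rangle.$$
This is the identity plus a positive matrix of trace $\ell-1$, so its $Q$ largest eigenvalues sum to at most $Q+\ell-1$. The operator $\sum_aB_a^\dagger|\chi\rangle\langle\chi|B_a$ has the same nonzero eigenvalues. Hence $\sum_a\|\Pi B_a^\dagger\chi\|^2\le Q+\ell$, which gives $\|\sum_aZ_aZ_a^\dagger\|\le u$.

Both $\sum_aZ_a^\dagger Z_a$ and $\sum_aZ_aZ_a^\dagger$ therefore have norm at most $u$ and trace at most $Qu$. Applying (6) to the Hermitian dilations of the $Z_a$ yields $\mathbb E_x\|B_v\Pi\|^{2n}\le Q(2nu)^n$. Consequently,
$$\mathbb E_x\max_o\|B_v\Pi\|^2\le(dQ)^{1/n}\,2nu\le8nu.$$
By Lemma 1, the protocol's output has $\mathbb EU\le1+8nu$.

The correct outcome has $\mathbb EU=2d/(d+1)$ and $\mathbb EU^2\le6$. Since $\min\{U,3\}\ge U-U^2/12$, it satisfies $\mathbb E\min\{U,3\}\ge3/2-2/d$. The function $\min\{U,3\}/3$ takes values in $[0,1]$, and $2/d\le u$. So the mean total variation distance is at least $(1/2-2/d-8nu)/3\ge1/6-3nu$. ∎

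### 2.5 Restricting the input to efficiently preparable phase states

A uniformly random $f$ has an exponentially long description, so we now replace it by a succinct function. Fully-quantum learnability is unaffected, by Proposition 1.

As in [1], a *quantum-secure pseudorandom function* is an efficiently computable keyed function $\{0,1\}^n\to\{0,1\}$ with the following property. No polynomial-size nonuniform quantum circuit with quantum queries distinguishes it from a random function with non-negligible advantage. Such functions exist if one-way functions secure against these circuits exist [19].

**Theorem 5.**

*(a) Fix $\ell$ and let $D,L\le\operatorname{poly}(n)$. Theorems 2 and 3 hold with the same bounds for an input distribution whose states can be sampled and prepared in time $\ell\cdot\operatorname{poly}(n)$. No assumption is needed, and the protocols may run for any length of time.*

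*(b) Suppose that quantum-secure pseudorandom functions exist, and let $0\le\mu<1$. There is one problem with polynomial-time preparable inputs that is exactly fully-quantum learnable and has the following property. No polynomial-time measure-first protocol with $q\le\mu n$ learns it with $\epsilon\delta\ge1/\operatorname{poly}(n)$ and any $p_{\rm succ}>0$. For $\mu=0$, the concepts can be products of single-qubit measurements.*

For comparison, the result of [1] for pseudorandom states applies when $q=0$ and $\epsilon\delta p_{\rm succ}$ exceeds a constant above $7/8$. Both parts rest on the fact that membership in $S_{x,f}$ depends on $f$ at only one tag.

*Proof.* The proofs of Theorems 2 and 3 bound the sum of two probabilities. The first is the probability that the correct outcome lies outside $S_{x,f}$. The second is the probability that the decoded outcome lies inside it.

(a) Expand either probability over outcomes and computational basis states. Each term depends on the tables $f(y,\cdot,\cdot)$ for at most $2\ell+1$ tags. These are $\ell$ tags from the ket, $\ell$ from the bra and one from the outcome. Both probabilities are therefore unchanged if the tables are uniform and $(2\ell+1)$-wise independent.

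To obtain such tables, evaluate a random polynomial of degree at most $2\ell$ over $\mathbb F_{2^r}$ at $y$, where $r=\max\{\tau,kD\log L\}$, and keep $kD\log L$ bits. To prepare $|\psi_f\rangle$, start from the uniform superposition, compute the table, apply the phases and uncompute the table.

(b) Use the class of Corollary 1(a) with $\lambda=(1-\mu)/2$. For $\mu=0$, use instead the class of Theorem 3 with $\eta=1/2$. Generate the bits of $f$ with the pseudorandom function, using a fresh key for each input.

Fix a polynomial-time strategy $M$. For large $n$, it uses fewer copies than the lower bound allows. By averaging, there is a concept $x_n$ for which the two probabilities, with uniform $f$, sum to $2^{-\Omega(n)}$ for every decoder.

Suppose that the protocol learns with $p_{\rm succ}>0$. Then some polynomial-size decoder has mean overlap at least $\epsilon\delta$ on $x_n$ with pseudorandom $f$. Hardwire $x_n$ and this decoder. Each of the two probabilities is now the acceptance probability of a polynomial-size circuit with quantum queries to $f$. The circuit prepares the copies, produces an outcome $o$, queries the table at its tag, and tests whether $o\in S_{x_n,f}$. This last test needs only a polynomial-size lookup table, since it depends only on how often each of the constantly many possible values of $|G_i|^2$ occurs.

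By pseudorandomness, both probabilities remain negligible for pseudorandom $f$. By (1), $\epsilon\delta$ is negligible. ∎

## 3 Conclusion

Measuring quantum data before learning can destroy all but an exponentially small part of the target distribution. This happens with $2^{(1-\eta)n}$ copies and single-qubit target measurements. It also happens when the protocol keeps $(1-\eta)n$ qubits, and versions of both statements hold for efficiently preparable inputs.

Two questions remain open. When $\lambda,\mu<1$ but $\lambda+\mu\ge1$, we prove only a constant error, and we do not know whether the overlap can be made exponentially small. For $q=0$, our upper and lower bounds on the exponent $c$ differ by a factor $O(\log(2/\eta))$.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The learner reads $x$ from one label and outputs the circuit of Definition 2. On each block, this circuit computes $x(i,a)$ from a table of $D$ entries, applies $\log L$ single-qubit phase gates, uncomputes the table entry, and applies $b$ Hadamard gates. It has polynomial size and implements $\Lambda_x$ on every state. ∎

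*Proof of Proposition 2.* We use optimal pure-state estimation (see [17]). Let $d=2^n$, and measure the copies with the POVM $\binom{d+\ell-1}{\ell}|\phi\rangle\langle\phi|^{\otimes\ell}\,\mathrm d\phi$, where $\mathrm d\phi$ is the Haar measure. On input $\psi$, the formula for the projector onto the symmetric subspace of $\ell+1$ copies gives
$$\mathbb E|\phi\rangle\langle\phi|=\frac{\ell|\psi\rangle\langle\psi|+I}{\ell+d}\ \ge\ \frac{\ell+1}{\ell+d}\,|\psi\rangle\langle\psi|.$$
The decoder applies the target measurement to $\phi$, which gives overlap at least $(\ell+1)/(\ell+d)$. Recording $\phi$ to sufficiently high finite precision loses at most $1/(\ell+d)$. ∎
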